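\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\Var}{\mathrm{Var}}

\title{A Short Proof of the Regret Bound for\\ Bayesian Optimization using Pseudo-Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian optimization maximizes an expensive function with the help of a Gaussian process model. Qian, Xiong and Xue enrich this model with pseudo-points, which copy the values of nearby observations, and bound the cumulative regret of the resulting upper confidence bound algorithm. In this paper, we give a short proof of their theorem. One variance identity replaces the block inverses, cofactors and eigenvalue interlacing of the original proof. Subtracting a random constant from the objective in the first iteration replaces the entropy calculation, which contains an invalid step. The proof covers data-dependent ways of generating pseudo-points, and lowers the factor charged for $l$ pseudo-points from $l^2\sqrt{1+\sigma^{-2}}$ to $\sqrt{l}$.
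\end{abstract}

\section{Introduction}

Many tuning and design tasks ask for a point
$$\x^*\in\mathop{\arg\max}\nolimits_{\x\in\X}f(\x),$$
where $f$ is accessible only through costly and noisy evaluations. Bayesian optimization (BO) fits a Gaussian process (GP) to the evaluations made so far, and lets an acquisition function decide where to evaluate next. For the upper confidence bound (UCB) acquisition function, Srinivas et al.~\cite{SKKS} bounded the cumulative regret in terms of the maximum information gain $\gamma_T$.

Several lines of work study GP models fitted to values that are not true observations. Parallel BO imputes the outcomes of pending evaluations, e.g.,~\cite{DKB,STT}, and robust BO allows the values to be corrupted~\cite{BKS} or misspecified~\cite{BK}. Qian, Xiong and Xue~\cite{QXX} introduced the framework BO-PP, which places unevaluated \emph{pseudo-points} near the observed points. Their main theorem bounds the regret of its UCB version, UCB-PP. In that bound, $\gamma_T$ is replaced by a quantity $\gamma'_T\le\gamma_T$, and an additive term accounts for the incorrect values.

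The proof in~\cite{QXX}, the only one known to us, has two technical parts. The additive term is obtained from block matrix inversion, Cramer's rule and eigenvalue interlacing. The quantity $\gamma'_T$ is obtained from a chain of entropy identities, one of which fails, as explained at the end of Section~\ref{sec:theory}.

In this paper, we prove the theorem with a short lemma in place of each part. We keep the outline of~\cite{SKKS}, i.e., discretization, optimism and the Cauchy--Schwarz inequality. From~\cite{QXX} we keep the idea of comparing the copied values with imaginary true observations, but use none of its lemmas. Our Lemma~\ref{lem:mean} is a variant of the known bound on the weights of GP regression; see Vakili et al.~\cite[Proposition~1]{VBJBS} and Bogunovic and Krause~\cite[Lemma~2]{BK}. The main new observation is that the difference $\gamma_T-\gamma'_T$ can be saved entirely in the first iteration.

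Sections~\ref{sec:back} and~\ref{sec:frame} recall the model and the algorithm. Section~\ref{sec:theory} states and proves the theorem, and Section~\ref{sec:concl} concludes.

\section{Background}\label{sec:back}

We work in the setting of~\cite[Theorem~2]{SKKS}, on which the analysis in~\cite{QXX} is built. The domain $\X\subset[0,r]^d$ is compact and convex. We assume that it has more than one point, since otherwise there is no regret.

\subsection{GPs}

The objective $f$ is drawn from a zero-mean GP with a known kernel $k$ satisfying $k(\x,\x)=1$. An evaluation at $\x$ returns $f(\x)+\epsilon$, where the noise $\epsilon\sim\mathcal{N}(0,\sigma^2)$ is independent of $f$ and of the past. For data $D_t=\{(\x_i,y_i)\}_{i=1}^t$, the posterior is a GP with mean and variance
\begin{equation}\label{eq:post}
\mu_t(\x)=\bm{k}(\x)^{\mathrm T}(\mathbf K+\sigma^2\mathbf I)^{-1}\y,\qquad
\sigma_t^2(\x)=1-\bm{k}(\x)^{\mathrm T}(\mathbf K+\sigma^2\mathbf I)^{-1}\bm{k}(\x),
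\end{equation}
where $\bm k(\x)=[k(\x_i,\x)]_i$, $\mathbf K=[k(\x_i,\x_j)]_{i,j}$ and $\y=[y_i]_i$. This remains true when each point is chosen using the earlier observations and independent randomness. Adding points never increases the posterior variance.

For a finite set $A\subset\X$, write $\bm f_A$ and $\y_A$ for the values and the noisy observations of $f$ on $A$. With $I$ denoting mutual information, let
$$\gamma_T=\max_{A:|A|=T}I(\y_A;\bm f_A),\qquad h(p)=\tfrac12\log(1+\sigma^{-2}p).$$
By the chain rule~\cite[Lemma~5.3]{SKKS}, any points $A=(\x_1,\dots,\x_T)$ satisfy
\begin{equation}\label{eq:chain}
I(\y_A;\bm f_A)=\sum\nolimits_{t=1}^T h\big(\sigma_{t-1}^2(\x_t)\big).
\end{equation}
We also use the standard tail bound $\Pr(Z>\lambda)\le\frac12e^{-\lambda^2/2}$, valid for $\lambda\ge0$ and any zero-mean Gaussian $Z$ of variance at most $1$.

\subsection{Acquisition Functions}

Only UCB is needed here. Given a parameter $\beta_t\ge0$, it scores a point by its posterior mean plus $\beta_t^{1/2}$ times its posterior standard deviation. In the first iteration all points have the same score.

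\subsection{Regrets}

Evaluating $\x_t$ incurs the regret $r_t=f(\x^*)-f(\x_t)$. The cumulative regret is $R_T=\sum_{t=1}^Tr_t$.

\section{The BO-PP Framework}\label{sec:frame}

A pseudo-point at distance $\tau$ is a pair $(\x',y_j)$, where $(\x_j,y_j)$ is an observation, called its \emph{parent}, and $\x'\in\X$ differs from $\x_j$ by $\pm\tau$ in each coordinate. Thus $\|\x'-\x_j\|_1=d\tau$. Algorithm~\ref{alg} shows the framework of~\cite{QXX} equipped with UCB. The rule in line~3 is arbitrary: it may be randomized, depend on $D_{t-1}$, and use a parent any number of times.

\begin{algorithm}[ht]
\caption{UCB-PP~\cite{QXX}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE budget $T$; numbers $l_0,\dots,l_{T-1}$ and distances $\tau_0,\dots,\tau_{T-1}$, with $l_0=\tau_0=0$
\STATE $D_0\leftarrow\emptyset$;
\FOR{$t=1,\dots,T$}
\STATE choose $l_{t-1}$ pseudo-points at distance $\tau_{t-1}$ with parents in $D_{t-1}$;
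\STATE obtain $\hat\mu_{t-1},\hat\sigma_{t-1}$ by applying Eq.~\eqref{eq:post} to $D_{t-1}$ together with these pseudo-points;
\STATE pick $\x_t\in\X$ maximizing $\hat\mu_{t-1}+\beta_t^{1/2}\hat\sigma_{t-1}$;
\STATE observe $y_t=f(\x_t)+\epsilon_t$, and set $D_t\leftarrow D_{t-1}\cup\{(\x_t,y_t)\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

The regret bound involves the quantity
\begin{equation}\label{eq:gamma}
\gamma'_T=\gamma_T-\min_{A:|A|=T,\;PP}I(\y_A;\hat{\y}_{PP})
\end{equation}
defined in~\cite{QXX}. Here $PP$ is the collection of all pseudo-points of a run, and $\hat{\y}_{PP}$ lists their values, which are the noisy observations at their parents. The minimum is over all sets $A\subset\X$ of size $T$ and all collections $PP$ that Algorithm~\ref{alg} permits with the given $l_t$ and $\tau_t$.\footnote{This is the minimum as written in~\cite{QXX}, with no further constraint on $A$ or $PP$. We make no claim about variants that restrict it, e.g., to the outputs of one generation rule. If $\y_A$ had to contain the very observations that $PP$ copies, the information would be infinite and the bound would have no meaning.} Extrema that are not attained are read as suprema and infima.

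\begin{assumption}\label{as}
There are constants $a,b>0$ such that $\Pr(\sup_{\x\in\X}|\partial f/\partial x_j|>L)\le ae^{-(L/b)^2}$ for all $L>0$ and $j=1,\dots,d$.
\end{assumption}

As $\X$ is convex, a union bound over the coordinates gives
\begin{equation}\label{eq:lip}
\Pr\big(\forall \x,\z\in\X:\ |f(\x)-f(\z)|\le L\|\x-\z\|_1\big)\ge1-dae^{-(L/b)^2}.
\end{equation}
In particular, the Gaussian process $f$ is almost surely continuous, so $k$ is continuous. We may therefore let $A$, in both $\gamma_T$ and $\gamma'_T$, be a list with repetitions whose entries are observed with fresh noise. Indeed, such a list is a limit of sets of distinct points that avoid any given finite set.

\begin{theorem}\label{thm}
Under Assumption~\ref{as}, let $\delta\in(0,1)$, $L=b\sqrt{\log(4da/\delta)}$ and
$$\beta_t=2\log\big(2\pi^2t^2/(3\delta)\big)+2d\log(t^2drL).$$
With probability at least $1-\delta$, the cumulative regret of UCB-PP satisfies
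\begin{equation}\label{eq:main}
R_T\le\sqrt{CT\beta_T\gamma'_T}+2+2\sum\nolimits_{t=1}^T\Delta(l_{t-1},\tau_{t-1}),
\end{equation}
where $C=8/\log(1+\sigma^{-2})$, $N=\max\{1,\sum_{t=0}^{T-1}l_t\}$ and
$\Delta(l,\tau)=\sqrt l\,\big(Ld\tau/\sigma+2\sqrt{\log(4N/\delta)}\big)$.
\end{theorem}

Theorem~1 of~\cite{QXX} is this statement with $\sqrt l$ enlarged to $l^2\sqrt{1+\sigma^{-2}}$, and so follows from it.

Two lemmas prepare the proof. The first says that the term subtracted in Eq.~\eqref{eq:gamma} can be large only if $f$ is close to a random constant.

\begin{lemma}\label{lem:center}
There are a fixed point $\x_0\in\X$ and numbers $\kappa,s\in[0,1]$ such that
$$\Var\big(f(\x)-\kappa f(\x_0)\big)\le s^2\ \text{ for all }\x\in\X,\qquad\text{and}\qquad \gamma'_T\ge\gamma_T-h(1)+h(s^2).$$
\end{lemma}

\begin{proof}
To bound the minimum in Eq.~\eqref{eq:gamma}, fix a collection $PP$ in which every pseudo-point copies the first observation of its run, and call that observation $(\x_0,y_0)$.\footnote{Such a collection is permitted. Any point can be evaluated first. Since the algorithm can be run, some $\x_0\in\X$ has a point of $\X$ at the largest distance used, and the segment between them supplies all smaller distances. If there are no pseudo-points, take any $\x_0$. The run analyzed in Theorem~\ref{thm} need not use this collection.} Put $\kappa=\max\{0,\min_{\x}k(\x,\x_0)\}$ and $s=\sqrt{1-\kappa^2}$. Then
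$$\Var\big(f(\x)-\kappa f(\x_0)\big)=1-2\kappa k(\x,\x_0)+\kappa^2\le s^2.$$
By the intermediate value theorem, $k(\z,\x_0)=\kappa$ for some $\z\in\X$. Let $A$ consist of $T$ copies of $\z$. The data processing inequality gives
\[
I(\y_A;\hat{\y}_{PP})\le I(f(\z);y_0)=\frac12\log\frac{1+\sigma^2}{1-\kappa^2+\sigma^2}=h(1)-h(s^2).\qedhere
\]
\end{proof}

We keep $\x_0$, $\kappa$ and $s$ from now on. The second lemma limits the effect of incorrect values on the comparison of two points.

\begin{lemma}\label{lem:mean}
Suppose that two data sets have the same points, and that their vectors of values differ by $\bm e$. Then the difference $g$ of their posterior means satisfies $|g(\x)-g(\z)|\le s\|\bm e\|_2/\sigma$ for all $\x,\z\in\X$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:post}, $g(\x)-g(\z)=\bm w^{\mathrm T}\bm e$ with $\bm w=(\mathbf K+\sigma^2\mathbf I)^{-1}(\bm k(\x)-\bm k(\z))$. To bound $\bm w$, regard the points as fixed, let $\y$ be noisy observations of $f$ at them, and put $V=f(\x)-f(\z)$. The definition of $\bm w$ gives $\mathrm{Cov}(V,\bm w^{\mathrm T}\y)=\Var(\bm w^{\mathrm T}\y)$. Hence
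$$4\sigma^2\|\bm w\|_2^2\le\Var(V-2\bm w^{\mathrm T}\y)=\Var(V)\le4s^2,$$
where the first inequality keeps only the variance of the noise, and the last follows from Lemma~\ref{lem:center} and the triangle inequality. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

We now compare UCB-PP with an ideal confidence bound, in which the pseudo-points are truly evaluated. Lemma~\ref{lem:mean} shows that $\x_t$ nearly maximizes this bound. Lemma~\ref{lem:center} narrows the bound in the first iteration, which turns $\gamma_T$ into $\gamma'_T$.

\begin{proof}[Proof of Theorem~\ref{thm}]
\emph{The ideal bound.} For $t\ge2$, imagine that the pseudo-points of iteration $t$ are evaluated with fresh noise, unseen by the algorithm. Let $m_t$ and $s_t$ be the posterior mean and standard deviation given $D_{t-1}$ and these evaluations, so that $s_t=\hat\sigma_{t-1}\le\sigma_{t-1}$. For $t=1$, use the constant functions $m_1\equiv\kappa f(\x_0)$ and $s_1\equiv s$. With the convention $0/0=0$, define
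$$U_t=m_t+\beta_t^{1/2}s_t,\qquad Z_t=\frac{f-m_t}{s_t},\qquad
\bar Z=\Big(\frac1T\sum_{t=1}^TZ_t(\x_t)^2\Big)^{1/2},\qquad S=\Big(T\sum_{t=1}^Ts_t(\x_t)^2\Big)^{1/2}.$$
For a fixed $\x$, and also for $\x=\x_t$, the variable $Z_t(\x)$ is zero-mean Gaussian with variance at most $1$. For $t=1$ this is Lemma~\ref{lem:center}, as $\x_1$ is independent of $f$. For $t\ge2$ it follows by conditioning on the data defining $m_t$ and on the algorithm's randomness, which determine $\x_t$.

By concavity, $h(p)\ge p\,h(1)=4p/C$ on $[0,1]$. The first summand in Eq.~\eqref{eq:chain} is $h(1)$, so Lemma~\ref{lem:center} yields
\begin{equation}\label{eq:S}
\frac{4S^2}{CT}\le h(s^2)+\sum_{t=2}^Th\big(\sigma_{t-1}^2(\x_t)\big)\le h(s^2)+\gamma_T-h(1)\le\gamma'_T.
\end{equation}

\emph{The good event.} Let $q_t=t^2drL$. When $q_t\ge1$, cut $[0,r]^d$ into $\lceil q_t/2\rceil^d\le q_t^d$ equal cubes, and let $\X_t$ consist of the Euclidean projections of their centers onto $\X$. Each point of $\X$ is within Euclidean distance $\sqrt d\,r/q_t$ of a center, and hence of its projection. It is thus within $\ell_1$-distance $dr/q_t=1/(Lt^2)$ of $\X_t$.

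Put $u=\sqrt{2\log(6T/\delta)}$ and $v=2\sqrt{\log(4N/\delta)}$, and consider four events.
\begin{itemize}
\item[(a)] $f$ is $L$-Lipschitz in the $\ell_1$-norm. By Eq.~\eqref{eq:lip}, this fails with probability at most $\delta/4$.
\item[(b)] $f\le U_t$ on $\X_t$ for all $t\le T$ with $q_t\ge1$. This fails with probability at most $\sum_t\frac12q_t^de^{-\beta_t/2}=\sum_t3\delta/(4\pi^2t^2)\le\delta/8$.
\item[(c)] In absolute value, every true noise is at most $\sigma u$ and every imaginary noise is at most $\sigma v$. This fails with probability at most $Te^{-u^2/2}+Ne^{-v^2/2}\le\delta/6+\delta/16$.
\item[(d)] $\bar Z\le\min\{u,v\}$. A union bound gives $\Pr(\bar Z>u)\le\delta/6$. Jensen's inequality gives $\mathbb E\,e^{\bar Z^2/4}\le\sqrt2$, so $\Pr(\bar Z>v)\le\sqrt2\,\delta/4$ by Markov's inequality. Whichever of $u,v$ is smaller, the event fails with probability at most $3\delta/8$.
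\end{itemize}
These bounds sum to $47\delta/48$. Assume from now on that all four events hold.

\emph{One iteration.} If $q_t<1$, then $r_t\le Ldr<1/t^2$ by (a). In particular, if $q_T<1$ then $R_T<2$ and we are done. So let $q_T\ge1$, which implies $u\le\beta_T^{1/2}$.

By (a) and (c), each copied value in iteration $t$ differs from its imaginary counterpart by at most $Ld\tau_{t-1}+\sigma(u+v)$. For $t\ge2$, the point $\x_t$ maximizes $U_t+(\hat\mu_{t-1}-m_t)$. Lemma~\ref{lem:mean} therefore gives, for all $\z\in\X$,
$$U_t(\z)\le U_t(\x_t)+\eta_t,\qquad\text{where }\ \eta_t=s\sqrt{l_{t-1}}\,\big(Ld\tau_{t-1}/\sigma+u+v\big).$$
This also holds for $t=1$, because $U_1$ is constant. If $q_t\ge1$, take $\z\in\X_t$ closest to $\x^*$ in the $\ell_1$-norm. By (a) and (b), $f(\x^*)\le U_t(\z)+1/t^2$, so
\begin{equation}\label{eq:rt}
r_t\le U_t(\x_t)-f(\x_t)+\eta_t+1/t^2\le\big(\beta_T^{1/2}+|Z_t(\x_t)|\big)\,s_t(\x_t)+\eta_t+1/t^2 .
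\end{equation}
The last expression bounds $r_t$ when $q_t<1$ as well.

\emph{Summation.} Write $M=s\sum_{t=1}^T\sqrt{l_{t-1}}$ and $E=\sum_{t=1}^T\Delta(l_{t-1},\tau_{t-1})$. Since $s\le1$, we have $\sum_t\eta_t\le uM+E$ and $vM\le E$. Summing Eq.~\eqref{eq:rt} and applying the Cauchy--Schwarz inequality gives
$$R_T\le\beta_T^{1/2}S+(\bar ZS+uM)+E+2.$$
We claim that $\bar ZS+uM\le uS+vM$. If $u\le v$, this is immediate from (d). If $u>v$, then $6T/\delta>16N^2/\delta^2$, so $M\le sN\le s\sqrt T\le S$, and (d) gives
$$\bar ZS+uM\le vS+uM=uS+vM-(u-v)(S-M)\le uS+vM.$$
Using $u\le\beta_T^{1/2}$ and $vM\le E$, we obtain $R_T\le2\beta_T^{1/2}S+2+2E$. Together with Eq.~\eqref{eq:S}, this proves Eq.~\eqref{eq:main}.
\end{proof}

We close this section by comparing the two proofs. To reach $\gamma'_T$, the proof in~\cite{QXX} equates the entropy of $y_t$ given the earlier observations and the current pseudo-values with its entropy given the earlier observations and \emph{all} pseudo-values. For $t=1$, this says that $y_1$ is independent of $\hat{\y}_{PP}$, which is false once a pseudo-point copies $y_1$. Eq.~\eqref{eq:S} needs no such identity.

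The original proof also treats the noise of a parent as Gaussian, which need not hold if the parent is selected after seeing the data, e.g., as the best observation. Event (c) instead bounds all $T$ true noises at once, and the claim in the last step removes the resulting $\log T$ from the additive term.

Finally, without pseudo-points Eq.~\eqref{eq:main} is the UCB bound $\sqrt{CT\beta_T\gamma_T}+2$ of~\cite{SKKS}. With them, Lemma~\ref{lem:center} shows that $0\le\gamma_T-\gamma'_T\le\frac12\log(1+\sigma^{-2})$, so the saving in information gain stays bounded as $T$ grows.

\section{Conclusion}\label{sec:concl}

We have proved the regret bound of Qian, Xiong and Xue for UCB-PP, with a smaller additive term and for every way of generating pseudo-points. The proof adds two elementary facts to the usual analysis of UCB: the regression weights are small, and a random constant can be subtracted from the objective in the first iteration. Since $\gamma_T-\gamma'_T$ is bounded, showing that pseudo-points improve the growth rate of the regret would require a different measure of their benefit.

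\end{document}
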